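# The Computational Price of PAC-Bayesian Bounds for Grid Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider classification by $d$ categorical features with $n$ values each, from $\lambda n$ examples. For large $n$, the PAC-Bayesian bound for grid clustering exceeds the loss of the best grid with $m$ clusters per feature by $O(\sqrt{d\ln m/\lambda})$, provided the bound can be minimized. We determine what remains of this guarantee in polynomial time. For two features and $\lambda\ge m$ we give an algorithm with excess $O(\sqrt{m/\lambda}\,\ln^{3/2}(e\lambda/m))$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then for binary classification and $m$ above an absolute constant this worst-case rate is optimal, including the power of the logarithm. The lower bound covers every efficient use of the square-root PAC-Bayesian bound with a data-independent prior, over any hypothesis space. Under the same assumption, with three or more features no linear sample size guarantees an efficiently found bound of this kind that beats random guessing, even when two clusters per feature classify almost perfectly.

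## 1. Introduction

A grid clustering groups the values of each categorical feature separately and predicts a label for every combination of groups. Seldin and Tishby (2008) proved a generalization bound for such classifiers and proposed to choose among clusterings by the value of the bound. Each feature value costs at most $\ln m$ nats in their bound, where $m$ is the number of clusters. Hence, for fixed $d$ and $m$, a sample of size $O(dn\ln m)$ certifies a classifier on a space of $n^d$ points.

To use the bound one has to find a classifier that makes it small. Seldin and Tishby showed how to do this for a single feature. For several features, which is the case where clustering is needed, later work used alternating minimization without a global guarantee (Seldin & Tishby, 2010). Hardness of exact minimization would not settle the matter. An efficient method could use more clusters, soft assignments, another prior, or a different model altogether, and still arrive at nearly the same bound.

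In this paper we allow all of these and find the order of the best attainable bound. Let $N$ be the sample size. For two features, the cost per value rises from $\ln m$ to $m$, and the optimal excess over the best $m\times m$ grid is
$$\Theta\big(\varepsilon\ln^{3/2}(e/\varepsilon)\big),\qquad \varepsilon=\min\{1,\sqrt{nm/N}\}.$$
For three features no finite cost per value suffices. The algorithm works for any fixed label set and any bounded loss. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. They concern binary labels, worst-case distributions and data-independent priors, with $N/n$ fixed, and for two features they require $m$ to exceed an absolute constant.

The scale $nm$ is familiar from max-norm matrix completion (Srebro & Shraibman, 2005), which gives Rademacher bounds for predictors that are not clusterings. Evidence that efficient methods pay polynomially in the number of clusters comes from planted subgraph assumptions in a related online problem (Awasthi et al., 2015) and from low-degree analysis of biclustering (Even et al., 2025). For three features, superlinear sample requirements follow from assumptions on random constraint satisfaction (Daniely et al., 2013; Barak & Moitra, 2016). Those results concern prediction or recovery, whereas ours concern certification and need only a worst-case assumption. Approximation algorithms for co-clustering, such as (Jegelka et al., 2009), assume a fully observed array.

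Two other works are close in spirit. Hirahara (2022) proved NP-hardness of finding a short program that fits a distribution, which is a representation-independent obstacle to Occam's razor. Bedaywi et al. (2026) use coarsening to construct communication protocols efficiently, and a grid clustering is a simultaneous-message protocol. Our contribution is the pair of matching rates for grid clustering. Borrowed techniques are credited where they are used.

## 2. A Brief Review of the Tools

A classifier is a function $h:[n]^d\to\mathcal Y$, and the loss takes values in $[0,1]$. For a distribution $Q$ over classifiers, $L(Q)$ and $\hat L(Q)$ are the expected and empirical losses averaged over $h\sim Q$.

**Theorem 1** (McAllester, 1999; Maurer, 2004). *Fix a prior $P$. With probability at least $1-\delta$ over an i.i.d. sample of size $N\ge8$, all $Q$ satisfy*
$$L(Q)\le B(Q):=\hat L(Q)+\sqrt{\frac{D(Q\|P)+K}{2N}},\qquad K=\tfrac12\ln(4N)-\ln\delta. \tag{1}$$

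A prior on any other hypothesis space induces one on classifiers, and this can only decrease the KL divergence $D$. Lower bounds on $B$ therefore apply to all hypothesis spaces. We also use the change of measure inequality
$$\mathbb E_Q\varphi\le D(Q\|P)+\ln\mathbb E_Pe^{\varphi}. \tag{2}$$

A *2-to-1 game* is a bipartite multigraph with sides $\mathcal U,\mathcal W$. Each edge $e=(u,w)$ carries a map $\pi_e:[R']\to[R]$ under which every point has at most two preimages. An assignment $\nu$ satisfies $e$ if $\pi_e(\nu(u))=\nu(w)$. The value of the game is the largest fraction of edges satisfied by an assignment.

**Theorem 2** (Dinur et al., 2018; Khot et al., 2023). *For every $\eta>0$ there are $R,R'$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

**Theorem 3** (Håstad, 2001). *Consider systems of linear equations modulo 2 with three distinct variables per equation. For every $\eta>0$ it is NP-hard to distinguish systems in which a $1-\eta$ fraction can be satisfied from those in which at most a $\frac12+\eta$ fraction can.*

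Let $\Omega$ be a finite set with the uniform measure. A function $f$ on $\Omega^R$ has an orthogonal decomposition $f=\sum_{A\subseteq[R]}f_A$, where $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. The degree of $f_A$ is $|A|$. Put
$$\mathrm{Inf}_i^{\le k}(f)=\sum_{A\ni i,\ |A|\le k}\|f_A\|_2^2.$$
These influences are convex in $f$, and they sum to at most $k$ when $\|f\|_2\le1$.

Fix an orthonormal basis $1,\chi_1,\chi_2,\dots$ of the functions on $\Omega$. The *Gaussian version* $\tilde f$ is obtained by expanding $f$ in the product basis and replacing the factors $\chi_l(x_i)$ by independent standard Gaussians.

**Theorem 4** (Invariance Principle; Mossel et al., 2010). *For all $\Omega$, $k$ and $\xi>0$ there is $\tau>0$, independent of $R$, with the following property. If $f$ has degree at most $k$, norm $\|f\|_2\le1$ and influences at most $\tau$, then $|\mathbb E\Psi(f)-\mathbb E\Psi(\tilde f)|\le\xi$ for every 1-Lipschitz $\Psi$.*

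The original statement has test functions with a bounded third derivative. The Lipschitz form follows by smoothing.

## 3. A Formal Definition of Efficient Certification

Except in Section 4, labels are binary and the loss is zero-one. A *grid classifier with $m$ clusters* has the form $h(x)=g(c_1(x_1),\dots,c_d(x_d))$ with $c_i:[n]\to[m]$. Let $L_m^*(p)$ be the least loss of such a classifier under a distribution $p$, and let $\hat L_m^*$ be the least empirical loss. Stochastic grid clusterings are mixtures of these classifiers, so they have the same minima.

Fix $d$, $m$, $\delta$ and an integer $\lambda\ge1$, and let $N=\lambda n$.

**Definition 1.** *A* certifier *is a randomized polynomial-time algorithm that maps $n$ and a sample $S$ to a number $\mathcal A(S)\le1$. There must be priors $P_n$, one for each $n$, such that always*
$$\mathcal A(S)\ge\min\{1,\inf_QB(Q)\}.$$
*The* efficient slack *is*
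$$\Gamma_d(m,\lambda)=\inf_{\mathcal A}\ \limsup_{n\to\infty}\ \sup_p\ \big(\mathbb E_{S\sim p^N}\mathcal A(S)-L_m^*(p)\big).$$

The priors need not be computable, and the certifier need not exhibit a posterior. Both allowances strengthen the lower bounds. Our algorithm uses an explicit prior and returns its posterior.

Without the time limit, a uniform prior on cluster maps and tables gives slack at most $\sqrt{d\ln m/(2\lambda)}$. For one feature, the majority label of each value and a uniform prior give $\Gamma_1\le\sqrt{\ln2/(2\lambda)}$. Predicting by a fair coin, with $Q=P$, gives $\Gamma_d\le\frac12$ in all cases.

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,C,m_0>0$ such that for all integers $\lambda\ge1$:*

*(i) If $m\ge m_0$ and $\varepsilon=\min\{1,\sqrt{m/\lambda}\}$, then*
$$c\,\varepsilon\ln^{3/2}(e/\varepsilon)\le\Gamma_2(m,\lambda)\le C\,\varepsilon\ln^{3/2}(e/\varepsilon).$$

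*(ii) If $m\ge m_0$, then $\Gamma_2(m,\lambda)\ge\frac12-C\sqrt{\lambda/m}$.*

*(iii) If $d\ge3$ and $m\ge2$, then $\Gamma_d(m,\lambda)=\frac12$.*

The upper bounds are unconditional. The hard distributions for (ii) and (iii) have $L_m^*$ below any prescribed positive constant. All the lower bounds use the next two lemmas.

**Lemma 1.** *Let $a<b\le1$. Suppose a randomized polynomial-time procedure turns a Boolean formula into a sampler for a distribution $p$, where $n$ is determined by the formula and is at least its length. Suppose that:*

- *for a satisfiable formula, $L_m^*(p)\le a$;*
- *for an unsatisfiable formula, $\inf_QB(Q)\ge b-o(1)$ with probability $1-o(1)$ over $p$ and $S$, uniformly in the formula and the prior.*

*Then $\Gamma_d(m,\lambda)\ge b-a$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Otherwise there are a certifier and $\gamma>0$ such that the expected output is at most $b-\gamma$ on all long satisfiable formulas. It is at least $b-o(1)$ on unsatisfiable ones. The average of $O(\gamma^{-2})$ independent runs decides satisfiability. ∎

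Arbitrary priors are handled by renaming the feature values at random.

**Lemma 2.** *Let $\sigma$ be a uniform permutation of $[n]$, and let $a,c$ be independent and uniform in $[n]$. For any $\varphi:[n]^2\to\mathbb R$,*
$$\mathbb E_\sigma\exp\sum_{i=1}^n\varphi(i,\sigma(i))\le\big(e\,\mathbb E_{a,c}e^{\varphi(a,c)}\big)^n.$$

*Proof.* Extending the sum over permutations to all maps $[n]\to[n]$ bounds the left side by $\frac{n^n}{n!}\prod_i\mathbb E_ce^{\varphi(i,c)}$. Now use $n^n/n!\le e^n$ and the inequality of arithmetic and geometric means. ∎

## 4. An Efficiently Attainable Bound for Two Features

This section treats $n_y$ labels and any loss $l$ with values in $[0,1]$. Constants denoted by $C$ depend only on $n_y$.

**Theorem 6.** *Let $d=2$, $N\ge nm$ and $\varepsilon=\sqrt{nm/N}$. There are an explicit data-independent prior and an algorithm with expected running time polynomial in $N$ that, for every sample, returns a grid clustering classifier $Q$ and an upper bound on $B(Q)$ that is at most*
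$$\hat L_m^*+C\varepsilon\ln^{3/2}(e/\varepsilon)+\sqrt{K/(2N)}. \tag{3}$$
*The classifier may use more than $m$ clusters, and its stochastic table is given by a formula.*

We solve a max-norm relaxation and round it with random hyperplanes (Goemans & Williamson, 1995). Rounding to accuracy $\gamma$ takes about $m/\gamma^2$ bits per value, so it gives excess about $\gamma+\varepsilon/\gamma\ge\sqrt\varepsilon$. To do better, we approximate the relaxed solution by a mixture of grids in which the fine grids have small weight. The monotone approximations used for this resemble those in Bernoulli factories (Nacu & Peres, 2005).

For $z\in\mathbb R^{\mathcal Y}$ and $j\ge1$, let $W_j(z)$ have coordinates $(z_y-t)_+$, where $t$ is the unique number that makes their sum $1-2^{-j}$. Let $W_0=0$.

**Lemma 3.** *If $\|z-z'\|_\infty\le2^{-j-2}/n_y$, then $W_j(z)\le W_{j+1}(z')$ in every coordinate.*

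*Proof.* The case $j=0$ is trivial. Otherwise let $\gamma=2^{-j-2}/n_y$ and let $t$ be the threshold defining $W_j(z)$. Each number $(z'_y-t+\gamma)_+$ lies between $W_j(z)_y$ and $W_j(z)_y+2\gamma$. Their sum is therefore at most $1-2^{-j-1}$. So the threshold defining $W_{j+1}(z')$ is at most $t-\gamma$, and the claim follows. ∎

*Proof of Theorem 6.* Consider the semidefinite program over unit vectors $u_a^y,v_b^y$, with $a,b\in[n]$ and $y\in\mathcal Y$, in which
$$F_y(a,b)=\sqrt m\,\langle u_a^y,v_b^y\rangle$$
must be a probability vector in $y$ for every $(a,b)$. The objective is the empirical loss $\frac1N\sum_{i,y}F_y(a_i,b_i)\,l(y,y_i)$.

Every grid classifier $g(c_1(a),c_2(b))$ is feasible. Take $u_a^y$ to be the basis vector numbered $c_1(a)$. Give $v_b^y$ the coordinates $m^{-1/2}\mathbf 1\{g(c,c_2(b))=y\}$ for $c\in[m]$, and one more coordinate that makes it a unit vector. Hence an optimal solution $F$ has loss at most $\hat L_m^*$. As usual we suppress the exponentially small errors of finite precision.

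Put
$$J=\lceil\log_2(2/\varepsilon)\rceil,\qquad \gamma_j=\frac{2^{-j-3}}{n_y},\qquad k_j=\Big\lceil\frac{\pi^2m}{2\gamma_j^2}\ln\frac{2n_yJ}{\varepsilon}\Big\rceil\quad(1\le j\le J).$$
Draw $k_J$ independent standard Gaussian vectors. The level-$j$ cluster of $a$ is the string of signs of the inner products of the vectors $u_a^y$ with the first $k_j$ of them. It has $n_yk_j$ bits. The cluster of $b$ is defined in the same way from the $v_b^y$.

For a pair of level-$j$ strings, let $z^{(j)}_y=\sqrt m\cos(\pi\omega_y)$, where $\omega_y$ is the fraction of differing signs among those belonging to $y$. The pair also determines $z^{(j-1)}$. The classifier $Q_j$ draws the label of the corresponding cell from
$$q_j=2^j\big(W_j(z^{(j)})-W_{j-1}(z^{(j-1)})\big).$$
The coordinates of $q_j$ sum to one. If any of them is negative, $Q_j$ uses a uniform label instead. This table does not depend on the data.

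Call an example $(a,b)$ *good* if $\|z^{(j)}-F(a,b)\|_\infty\le\gamma_j$ for all $j\le J$. Two signs differ with probability equal to the angle between the vectors divided by $\pi$. By Hoeffding's inequality and a union bound, each example is good with probability at least $1-\varepsilon$. We redraw the Gaussian vectors until at most $2\varepsilon N$ examples are not good. This takes at most two attempts in expectation.

On a good example, Lemma 3 shows that all the $q_j$ are nonnegative and that
$$\sum_{j=1}^J2^{-j}q_j=W_J(z^{(J)})\le W_{J+1}(F(a,b))\le F(a,b).$$
Since the loss is nonnegative,
$$\sum_j2^{-j}\hat L(Q_j)\le\hat L_m^*+2\varepsilon. \tag{4}$$

The prior chooses $j\le J$ uniformly, gives each of the $2n$ values a uniform level-$j$ string, and labels the cells by the level-$j$ table. Then
$$D(Q_j\|P)\le D_j:=\ln J+2n\,n_yk_j\ln2\le C\,nm\,4^j\ln(e/\varepsilon).$$
Consequently,
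$$\sum_j2^{-j}\sqrt{D_j/(2N)}\le CJ\varepsilon\sqrt{\ln(e/\varepsilon)}. \tag{5}$$
Return the $Q_j$ that minimizes $\hat L(Q_j)+\sqrt{D_j/(2N)}$. The weights $2^{-j}$ sum to at least $1-\varepsilon/2$, so adding (4) and (5) gives (3). ∎

We have $\mathbb E\hat L_m^*\le L_m^*$, and the algorithm can output 1 after $n$ failed attempts. This proves the upper bound in Theorem 5(i) for $\lambda\ge m$. For $\lambda<m$ it follows from $\Gamma_2\le\frac12$.

For fixed $m$ and $\lambda$ the number of clusters does not depend on $n$, and the entropy of each partition is at most $n_yk_j\ln2$. The same classifiers therefore attain this slack, as $n\to\infty$, in the original entropy bound of (Seldin & Tishby, 2008, Theorem 3).

## 5. A Hard Family of Distributions for Two Features

From a 2-to-1 game we construct distributions $\mu_s$ on pairs of feature values, for $s\in[0,1]$. If the game has high value, some grid classifier outputs 1 with probability about $s$ under $\mu_s$. If it has low value, a classifier of small complexity that rarely outputs 1 under $\mu_0$ can respond only quadratically in $s$. The composition and decoding follow Khot et al. (2007) and Dinur et al. (2009). The use of invariance to limit short messages appears in (Canonne et al., 2015).

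Since $\Gamma_2$ is nondecreasing in $m$, we may round $m$ down to the form $2^t-1$ at the cost of constant factors. Put $\rho=320/\sqrt m$, and take $m_0$ large enough that $\rho\le1/64$. Identify $[m]$ with the nonzero vectors of $\mathbb F_2^t$ and let $\Omega=[m]^2$. A kernel $T$ on $\Omega$ acts by $Tf(x)=\mathbb E_{x'}T(x,x')f(x')$.

**Lemma 4.** *For $b\in\{0,1\}$ there is a symmetric nonnegative kernel $T_b$ with rational entries and $T_b1=1$, whose $L^2$ norm on mean-zero functions is at most $\rho$. It vanishes unless $\langle x_i,x'_j\rangle=b$ for all $i,j\in\{1,2\}$.*

*Proof.* The kernel $H(c,c')=(-1)^{\langle c,c'\rangle}$ on $[m]$ is a submatrix of a Hadamard matrix, so its norm is at most $\sqrt{m+1}/m$. Define
$$M(x,x')=\prod_{i,j}\big(1+(-1)^bH(x_i,x'_j)\big).$$
This equals 16 on the required support and 0 elsewhere.

The kernel $M-1$ is a sum of 15 signed monomials. In each of them select a factor $H(x_i,x'_j)$ and fix the other coordinate of $x$ and of $x'$. The remaining factors become signs that depend on $x_i$ alone or on $x'_j$ alone. By Cauchy–Schwarz the monomial has norm at most $\|H\|$. Hence $\|M-1\|\le15\sqrt{m+1}/m$.

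Split $\Omega$ into its diagonal and off-diagonal parts. The number $v$ of $c\in[m]$ with $\langle x_1,c\rangle=\langle x_2,c\rangle=b$ depends only on the part containing $x$, and $v\ge(m-3)/4\ge m/5$. The mean of $M(x,\cdot)$ is $16v/m$ on the diagonal and $16v(v-1)/(m(m-1))$ off it. Both are at least $2/5$.

On each of the four blocks of $\Omega\times\Omega$, let $T_b$ be $M$ divided by its mean on that block. Then $T_b$ is symmetric and $T_b1=1$. Averaging over a block amounts to multiplying by an orthogonal projection on each side. So on one block, $M$ minus its mean has norm at most $2\|M-1\|$. Summing over blocks gives $\|T_b-1\|\le4\cdot\frac52\cdot2\|M-1\|\le\rho$. ∎

Let $T_s=(1-s)T_0+sT_1$. We use the same symbol for its tensor power on $\Omega^R$.

We first prove the quadratic response for Gaussians. The removal of a base correlation by means of a shared component is taken from (Hadar et al., 2019).

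**Lemma 5.** *Let $\Sigma_0,\Sigma_1$ be square matrices of norm at most $\rho$. Let $U_sG(z)=\mathbb E[G(Z')\mid Z=z]$, where $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $(1-s)\Sigma_0+s\Sigma_1$. For $\theta>0$, $s\in(0,1]$, $r=4\rho s$ and any $G$ with values in $[0,1]$,*
$$\mathbb E\exp\frac{\theta U_sG-(e^\theta-1)U_0G}{r^2}\le1.$$

*Proof.* Write $Z=(Z_0+Z_1)/\sqrt2$ and $Z'=(Z_0'+Z_1')/\sqrt2$, using two independent pairs of standard Gaussian vectors. The pair $(Z_0,Z_0')$ has cross-covariance $2\Sigma_0$. The pair $(Z_1,Z_1')$ has cross-covariance $2s(\Sigma_1-\Sigma_0)$, whose norm is at most $r$.

Let $Vf(z)=\mathbb E[f(Z_1')\mid Z_1=z]$. This is the Ornstein–Uhlenbeck operator of correlation $r$ composed with a Markov operator that preserves Gaussian measure. Hypercontractivity (Nelson, 1973) gives $\|Vf\|_q\le\|f\|_p$ for $q=1+(p-1)/r^2$. Apply this to $e^{f/p}$, use Jensen's inequality, and let $p\to\infty$. For bounded $f$ we obtain
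$$\mathbb Ee^{Vf/r^2}\le(\mathbb Ee^f)^{1/r^2}. \tag{6}$$

Put $G_w(z)=G((w+z)/\sqrt2)$ and let $\bar G_w$ be its Gaussian mean. Then
$$U_sG(Z)=\mathbb E[VG_{Z_0'}(Z_1)\mid Z],\qquad U_0G(Z)=\mathbb E[\bar G_{Z_0'}\mid Z].$$
By Jensen's inequality and the independence of $Z_1$ and $Z_0'$, it suffices to show, for each $w$, that
$$\mathbb Ee^{\theta VG_w/r^2}\le e^{(e^\theta-1)\bar G_w/r^2}.$$
This follows from (6) and $\mathbb Ee^{\theta G_w}\le1+(e^\theta-1)\bar G_w$. ∎

For fixed $\theta$ and $s$, define the operator $\Phi=(\theta T_s-(e^\theta-1)T_0)/r^2$ and the constant $\Lambda=(\theta+e^\theta)/r^2$.

**Lemma 6.** *There are $k$ and $\tau>0$, depending only on $m,\theta,s$, such that $\mathbb Ee^{\Phi g}\le3/2$ for every $g:\Omega^R\to[0,1]$ with $\max_i\mathrm{Inf}_i^{\le k}(g)\le\tau$.*

*Proof.* Let $\Sigma_b$ be block diagonal, with $R$ copies of the matrix of $T_b$ in the basis $\chi_1,\chi_2,\dots$. A Gaussian version is affine in each block of variables, so $\widetilde{T_sf}=U_s\tilde f$. Let $\tilde\Phi$ be $\Phi$ with $U$ in place of $T$. Both operators have norm at most $\Lambda$ on every $L^p$. The function $\Psi(z)=e^{\min\{z,\Lambda\}}$ is $e^\Lambda$-Lipschitz, and $e^{\Phi g}=\Psi(\Phi g)$.

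Let $\xi=1/(10\Lambda e^\Lambda)$. Choose $k$ with $(1-\xi)^k\le\xi$, and take $\tau$ from Theorem 4. The function $g_1=\sum_A(1-\xi)^{|A|}g_A$ is the average of $g$ under resampling of each coordinate with probability $\xi$, so it takes values in $[0,1]$. Let $g_2$ be its part of degree at most $k$. Then $\|g_1-g_2\|_2\le\xi$.

The operators $T_s$ and $T_0$ preserve the space of components indexed by $A$ and have norm at most $\rho^{|A|}$ on it. Since $\rho^j(1-(1-\xi)^j)\le\xi$ for all $j$, we get
$$\|\Phi g-\Phi g_2\|_2\le2\Lambda\xi.$$
For the same reason, both $g_2$ and $\Phi g_2/\Lambda$ satisfy the hypotheses of Theorem 4. Applying it to each gives
$$\mathbb E\,\mathrm{dist}(\tilde g_2,[0,1])\le2\xi,\qquad \mathbb E\Psi(\Phi g_2)\le\mathbb E\Psi(\tilde\Phi\tilde g_2)+\Lambda e^\Lambda\xi.$$
Let $G$ be $\tilde g_2$ clipped to $[0,1]$. Then $\|\tilde\Phi\tilde g_2-\tilde\Phi G\|_1\le2\Lambda\xi$. Adding the three errors and using Lemma 5,
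$$\mathbb Ee^{\Phi g}\le\mathbb Ee^{\tilde\Phi G}+5\Lambda e^\Lambda\xi\le3/2.\qquad∎$$

We can now give the construction. Take a 2-to-1 game with edge multiset $E$. For each edge fix an injection $\iota_e:[R']\to[R]\times\{1,2\}$ whose first component is $\pi_e$. Regard $x\in\Omega^R$ as a map $[R]\times\{1,2\}\to[m]$, so that $x\circ\iota_e\in[m]^{R'}$.

Make $\deg(u)$ copies of each $u\in\mathcal U$. A feature value consists of one such copy and a string in $[m]^{R'}$, so $n=|E|m^{R'}$. A pair $(X_1,X_2)\sim\mu_s$ is drawn as follows.

1. Choose $w\in\mathcal W$ with probability proportional to its degree, and two independent uniform edges $e=(u,w)$ and $e'=(u',w)$.
2. Draw $x,x'\in\Omega^R$ so that the $R$ coordinate pairs are independent, each with density $T_s$ relative to the uniform measure.
3. Let $X_1$ consist of a random copy of $u$ and the string $x\circ\iota_e$. Let $X_2$ consist of a random copy of $u'$ and the string $x'\circ\iota_{e'}$.

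Both marginals are uniform. Finally, rename the first feature by a uniform permutation $\sigma$. For a classifier $h$ with values in $\{0,1\}$, put
$$\psi_h(s)=\mathbb E_{\mu_s}h(\sigma(X_1),X_2),\qquad\psi_Q(s)=\mathbb E_{h\sim Q}\psi_h(s).$$

**Theorem 7.** *Fix $m$ as above, $\theta>0$ and a finite set $\mathcal S\subset(0,1]$. The following hold for all sufficiently small $\eta>0$.*

*(a) If the game has value at least $1-\eta$, then for every $\sigma$ some grid classifier with $m$ clusters has $|\psi_h(s)-s|\le2\eta$ for all $s\in[0,1]$.*

*(b) If the game has value at most $\eta$, then for every prior $P$, with probability at least $1-|\mathcal S|e^{-n}$ over $\sigma$, all $Q$ and all $s\in\mathcal S$ satisfy*
$$\theta\psi_Q(s)-(e^\theta-1)\psi_Q(0)\le16\rho^2s^2\Big(\frac{D(Q\|P)}n+3\Big). \tag{7}$$

*Proof.* For (a), let $\nu$ be an optimal assignment. Undo the renaming, and put a value with vertex $u$ and string $z$ in cluster $z_{\nu(u)}$. Use the inner product over $\mathbb F_2$ as the table. With probability at least $1-2\eta$ both $e$ and $e'$ are satisfied. In that case the two clusters are entries of $x_{\nu(w)}$ and $x'_{\nu(w)}$. By Lemma 4 their inner product is 1 with probability exactly $s$.

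For (b), fix $s\in\mathcal S$ and take $k,\tau$ from Lemma 6. For $g:[n]\to[0,1]$ define
$$\varphi_g(a)=\frac{\theta\,\mathbb E_{\mu_s}[g(X_2)\mid X_1=a]-(e^\theta-1)\,\mathbb E_{\mu_0}[g(X_2)\mid X_1=a]}{r^2}.$$
We claim that
$$\mathbb E_ae^{\varphi_g(a)}\le2. \tag{8}$$

Let $g_u:[m]^{R'}\to[0,1]$ be the average of $g$ over the copies of $u$. For $e=(u,w)$ let $g_e(x)=g_u(x\circ\iota_e)$, and let $g_w$ be the average of $g_e$ over the edges at $w$. The joint law of $(w,x,X_1)$ does not depend on $s$, so $\varphi_g(a)=\mathbb E[\Phi g_w(x)\mid X_1=a]$. By Jensen's inequality, the left side of (8) is at most $\mathbb E_w\mathbb E_xe^{\Phi g_w(x)}$.

Call $w$ *influential* if $\mathrm{Inf}_i^{\le k}(g_w)>\tau$ for some $i$, and assign such an $i$ to $w$. By convexity, at least a $\tau/2$ fraction of the edges at $w$ have $\mathrm{Inf}_i^{\le k}(g_e)\ge\tau/2$. A component of $g_u$ indexed by $A$ becomes an orthogonal summand of the component of $g_e$ indexed by $\pi_e(A)$, and $|A|\le2|\pi_e(A)|$. Hence
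$$\mathrm{Inf}_i^{\le k}(g_e)\le\sum_{j\in\pi_e^{-1}(i)}\mathrm{Inf}_j^{\le2k}(g_u).$$
For each of those edges, some $j\in\pi_e^{-1}(i)$ therefore has $\mathrm{Inf}_j^{\le2k}(g_u)\ge\tau/4$.

Each $u$ has at most $8k/\tau$ coordinates with this much influence. Assign one of them to $u$ at random, if there is any. The expected fraction of satisfied edges is at least $\Pr[w\text{ is influential}]\cdot\tau^2/(16k)$. So influential vertices have probability at most $16k\eta/\tau^2$. Lemma 6 now bounds the left side of (8) by $3/2+16k\eta e^\Lambda/\tau^2$, which proves (8) for small $\eta$.

For a classifier $h$, apply Lemma 2 with $\varphi(a,c)=\varphi_{h(c,\cdot)}(a)$. By (8),
$$\mathbb E_\sigma\exp\Big(\frac n{r^2}\big(\theta\psi_h(s)-(e^\theta-1)\psi_h(0)\big)\Big)\le(2e)^n\le e^{2n}.$$
By Markov's inequality, the average of this exponential over $h\sim P$ is at most $e^{3n}$, except with probability $e^{-n}$ over $\sigma$. Inequality (2) and a union bound over $\mathcal S$ give (7). ∎

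## 6. Optimality of the Bound for Two Features

We now prove the lower bounds in Theorem 5(i) and (ii). Once $\eta$ is fixed, $R$ and $R'$ are constants, and the construction of Section 5 takes polynomial time. Repeating all edges makes $n$ as large as Lemma 1 requires. In this section $\mu_s$ includes the renaming, and $D$ stands for $D(Q\|P)$.

*Proof of (i).* The hard distribution mixes $J$ scales of $s$. The grid classifier gains equally at all of them, whereas (7) confines any gain to about one scale. This accounts for one factor of the logarithm. A large $\theta$ accounts for the remaining square root.

Let $J$ be the largest integer with $8^{J-1}\le1/\varepsilon$. Then $J\ge\frac14\ln(e/\varepsilon)$. Take $\theta=J$ and $\mathcal S=\{2^{-1},\dots,2^{-J}\}$. Let $\alpha$ be a rational number with $0<\alpha\le\varepsilon\sqrt J/3840$. Then
$$\alpha\le\frac{\sqrt J}{12\rho\sqrt\lambda},\qquad \alpha\,2^{J+1}(e^J+1)\le1. \tag{9}$$
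The second inequality uses $\varepsilon\le8^{1-J}$ and $\sqrt J(e/4)^J\le1$.

Define $p_1$ as follows. For each $j=1,\dots,J$, with probability $\alpha2^j$ draw the features from $\mu_{2^{-j}}$ and give label 1. Otherwise draw them from $\mu_0$ and give label 0. Write $L_0=\alpha\sum_j2^j$. The loss under $p_1$ is
$$L_1(Q)=L_0-\alpha\sum_j2^j\psi_Q(2^{-j})+(1-L_0)\psi_Q(0). \tag{10}$$
The distribution $p$ draws from $p_1$ with probability $1/4$. Otherwise it draws from $\mu_0$ and gives label 0.

If the game has value at least $1-\eta$, Theorem 7(a) gives
$$L_m^*(p)\le\frac{L_0-\alpha J}4+2\eta. \tag{11}$$

Suppose the value is at most $\eta$ and (7) holds. Put $z=4\rho\sqrt{(D/n+3)/J}$. From (7) and $\psi_Q\le1$,
$$\psi_Q(2^{-j})\le\min\{1,z^24^{-j}\}+e^J\psi_Q(0).$$
Summing two geometric series gives $\sum_j\min\{2^j,z^22^{-j}\}\le4z$. By (9), $1-L_0\ge\alpha2^{J+1}e^J$. Substituting into (10),
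$$L_1(Q)\ge L_0-4\alpha z\ge L_0-\frac{16\alpha\rho}{\sqrt J}\sqrt{\frac Dn}-32\alpha\rho. \tag{12}$$

It remains to pass to the sample. We may assume $D\le2N$, since otherwise $B(Q)>1$. With probability $1-o(1)$, a fraction $\frac14+o(1)$ of the examples come from $p_1$. Apply Theorem 1 to these examples with confidence parameter $1/n$, and discard the nonnegative loss on the others. With probability $1-o(1)$, uniformly in $Q$,
$$\hat L(Q)\ge\tfrac14L_1(Q)-\tfrac12\sqrt{D/(2N)}-o(1).$$
Together with (1) and (12), this yields
$$B(Q)\ge\frac{L_0}4-8\alpha\rho+\Big(\frac1{2\sqrt{2\lambda}}-\frac{4\alpha\rho}{\sqrt J}\Big)\sqrt{\frac Dn}-o(1).$$
The coefficient in parentheses is nonnegative by (9), and $8\rho\le J/8$. Thus
$$\inf_QB(Q)\ge\frac{L_0}4-\frac{\alpha J}8-o(1).$$
By (11) and Lemma 1, $\Gamma_2\ge\alpha J/8-2\eta$. Letting $\eta\to0$ and $\alpha\to\varepsilon\sqrt J/3840$ gives $\Gamma_2\ge\varepsilon J^{3/2}/30720$. ∎

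*Proof of (ii).* Take $\mathcal S=\{1\}$ and $\theta=8\rho\sqrt\lambda$. We may assume $\theta<1/2$, since otherwise the claim is trivial. Let the label $Y$ be a fair bit, and draw the features from $\mu_Y$. If the game has high value, then $L_m^*\le2\eta$.

Suppose it has low value and (7) holds. If $D>N/2$, then $B(Q)>1/2$. Otherwise $D/n+3\le4\lambda$. Using $e^\theta-1\le\theta+\theta^2$ in (7), we get
$$\psi_Q(1)-\psi_Q(0)\le\theta+64\rho^2\lambda/\theta=2\theta.$$
Hence $L(Q)\ge\frac12-\theta$. Theorem 1 with confidence parameter $1/n$ gives $B(Q)\ge L(Q)-o(1)$ for all $Q$, with probability $1-o(1)$. Lemma 1 and $\eta\to0$ give $\Gamma_2\ge\frac12-8\rho\sqrt\lambda$. ∎

A recent preprint (OpenAI, 2026) establishes Theorem 2 with value 1 in place of $1-\eta$. With that version, the same proof gives (ii) for distributions with $L_m^*=0$. Theorem 5 does not depend on it.

## 7. No Nontrivial Efficient Bound for Three Features at Linear Sample Size

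*Proof of Theorem 5(iii).* Extra features can be held constant, so it is enough to treat $d=3$ and $m=2$. We write labels and variables as signs.

Take a system from Theorem 3, with its equations repeated if necessary to make it large. Make one copy of each variable for each of its occurrences, and let these copies be the $n$ feature values. To draw an example, choose a uniform equation, order its three variables at random, and choose a uniform copy of each. The label $Y$ is the right side of the equation. Each feature is then uniform on $[n]$.

If an assignment satisfies a $1-\eta$ fraction of the equations, cluster the copies by their assigned sign and use the product as the table. This gives $L_2^*\le\eta$, however the values are renamed.

In the other case, consider the symmetric trilinear form
$$\mathcal T(f_1,f_2,f_3)=\mathbb E[Yf_1(X_1)f_2(X_2)f_3(X_3)].$$
After averaging over copies, $\mathcal T(f,f,f)$ is an odd multilinear polynomial in the values of the variables. It is at most $2\eta$ on sign vectors, so its absolute value is at most $2\eta$ whenever $\|f\|_\infty\le1$. The polarization identity then gives
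$$|\mathcal T(f_1,f_2,f_3)|\le\frac{3^3}{3!}\,2\eta=9\eta\qquad\text{whenever all }\|f_i\|_\infty\le1. \tag{13}$$

We need a special case of Lemma 2. If $|\varphi|\le1$ and $\mathbb E|\varphi|\le e^{-\beta}$, then $\mathbb Ee^{\beta\varphi}\le2$, and so
$$\mathbb E_\sigma\exp\Big(\beta\sum_a\varphi(a,\sigma(a))\Big)\le e^{2n}. \tag{14}$$
Fix $\beta>0$, put $\beta'=e^\beta(\beta+4)$, and take $9\eta\le e^{-\beta'}$. Rename the first two features by independent uniform permutations $\sigma_1,\sigma_2$, and fix a classifier $h$.

For $c\in[n]$ and $f\in\{\pm1\}^n$, let
$$\varphi(b,c')=\mathbb E[Yf(X_1)h(c,c',X_3)\mid X_2=b].$$
For each $c'$, apply (13) with $f_2$ equal to the sign of $\varphi(\cdot,c')$. This gives $\mathbb E|\varphi|\le e^{-\beta'}$. By (14) with $\beta'$ and Markov's inequality,
$$\Pr_{\sigma_2}\Big[\mathbb E[Yf(X_1)h(c,\sigma_2(X_2),X_3)]>e^{-\beta}\Big]\le e^{-(\beta+2)n}.$$
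There are $n2^n\le e^{2n}$ pairs $(c,f)$. So, except with probability $e^{-\beta n}$ over $\sigma_2$, the function
$$\varphi'(a,c)=\mathbb E[Yh(c,\sigma_2(X_2),X_3)\mid X_1=a]$$
has $\mathbb E|\varphi'|\le e^{-\beta}$.

Under the renamed distribution, $\sum_a\varphi'(a,\sigma_1(a))=n(1-2L(h))$. A second application of (14) gives
$$\mathbb E_{\sigma_1,\sigma_2}e^{\beta n(1-2L(h))}\le e^{2n}+1\le e^{3n}.$$
Average over $h\sim P$, and apply Markov's inequality and (2). With probability at least $1-e^{-n}$, all $Q$ satisfy
$$\beta\,(1-2L(Q))\le D(Q\|P)/n+4.$$

As in the proof of (ii), only posteriors with $D(Q\|P)\le N/2$ matter, and $B(Q)\ge L(Q)-o(1)$ with probability $1-o(1)$. Lemma 1 gives
$$\Gamma_3\ge\frac12-\frac{\lambda/2+4}{2\beta}-\eta.$$
Let $\beta\to\infty$. The opposite inequality was noted in Section 3. ∎

## 8. Discussion

Statistically, grid clustering behaves alike for every fixed number of features. Computationally, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, there are three cases. For one feature the bound can be optimized directly. For two features and large $m$, an efficiently found bound with small constant slack needs $\Theta(nm)$ examples, although a bound of that quality exists at $O(n\ln m)$. For three or more features no linear sample size is enough. A different data-independent prior or a different hypothesis space does not change these conclusions.

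The logarithmic factor also separates two proof techniques. The Rademacher bound of Srebro and Shraibman (2005), applied to the unrounded solution $F$ of Section 4, has slack $O(\sqrt{m/\lambda})$. With unlimited computation, (1) improves its dependence on $m$ exponentially. In polynomial time, Theorem 5 makes (1) worse by an unbounded factor as $\lambda/m$ grows.

The lower bounds concern worst-case distributions, and their constants have not been optimized. They do not cover held-out estimates or priors learned from part of the sample, and they do not show that prediction without a certificate is hard. It remains open whether a larger gain is possible when the features are independent, and how fast $N/n$ must grow with $n$ before three features admit efficient certification.
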